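# Separating Squared Mixtures from Monotonic Circuits via Encoding: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Squared mixtures with negative weights can be exponentially smaller than structured-decomposable monotonic probabilistic circuits (PCs). The known proof combines a decomposition theorem for circuits, the existence of bounded-degree expanders, and a lower bound for unique disjointness. In this paper, we prove the same $2^{\Omega(|\mathbf X|)}$ separation over Boolean variables from the definitions alone. We replace the expanders with one application of the pigeonhole principle. We then replace the inductive proof of the disjointness bound with a direct encoding, in which a pair of disjoint sets is recovered from one maximal set separating them.

## 1 INTRODUCTION

A mixture model represents a distribution as a weighted sum of simple components. Its weights are usually non-negative, but they can be arbitrary reals if the sum is squared. A *squared negative mixture model* (NMM) with $K$ components over variables $\mathbf X$ encodes the unnormalized distribution

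$$F(\mathbf X)=\Big(\sum\nolimits_{k=1}^K\theta_k\,c_k(\mathbf X)\Big)^2,\qquad \theta_k\in\mathbb R. \tag{1}$$

Loconte et al. [2023, Theorem 3.1] proved that these shallow models can be exponentially more compact than deep structured-decomposable PCs with non-negative parameters.

However, their proof imports three results. These are a decomposition of circuits into balanced products [Martens and Medabalimi, 2014], the existence of bounded-degree expanders [Hoory et al., 2006], and a bound on the non-negative rank of unique disjointness [Fiorini et al., 2015]. The shortest earlier proof of the last result that we know is the induction of Kaibel and Weltge [2015]. The later treatments of the separation that we know also rely on expanders (Appendix C).

In this paper, we prove the separation (Theorem 2.1) without importing any result. We simplify both the choice of the separating function and the combinatorial argument behind its hardness (Section 3). The complete proof is in Appendix B.1.

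## 2 SQUARED MIXTURES AND MONOTONIC PCS

A circuit $c$ is a computational graph of input, sum and product units, and its size $|c|$ is its number of edges. It is *monotonic* if its weights and input functions are non-negative. The *scope* of a unit is the set of variables appearing below it. Appendix A gives the formal definitions, including smoothness and decomposability.

**Definition 2.1** (Structured-decomposability [Loconte et al., 2023, Definition 3.1])**.** A smooth and decomposable circuit is *structured-decomposable* if the scope of a product unit determines how that scope is partitioned among the unit's inputs.

**Succinctness result.** We prove the separation in the following explicit form.

**Theorem 2.1.** For every $n\ge3$ there is a non-negative function $F_n$ over a set $\mathbf X$ of $2n$ Boolean variables such that:

1. $F_n$ is a shallow squared NMM with $1+\binom n2$ fully factorized components, and hence a squared non-monotonic PC of polynomial size;
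2. every structured-decomposable monotonic PC computing $F_n$ has size at least $(3/2)^{|\mathbf X|/9}$.

Taking $\mathcal F=\{F_n\}_{n\ge3}$ gives the theorem of Loconte et al. [2023]. Our proof uses only the zeros of $F_n$, so the lower bound holds for every non-negative function with the same support, including the normalization of $F_n$.

## 3 A LOWER BOUND BY ENCODING

A monotonic structured-decomposable circuit covers its support with at most $|c|$ rectangles, all over one balanced partition of the variables. This standard fact follows by tracing a path down from the output (Lemma B.1). Two tasks remain: finding a hard subfunction across a partition that we do not control, and showing that it needs many rectangles.

**Pigeonhole in place of expanders.** We index $n$ variables by the integers modulo $n$. For each residue $s$, a selector variable switches on the pairs $\{i,j\}$ with $i+j=s$. These pairs automatically form a matching. A balanced partition splits at least $2n^2/9$ pairs, so it splits $m\ge 2n/9$ pairs of one matching. On these pairs our function is $(1-|a\cap b|)^2$, where $a$ and $b$ are subsets of an $m$-element set.

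**A maximal set in place of induction.** There are $3^m$ disjoint pairs $(a,b)$, and we need each rectangle to contain at most $2^m$ of them. Kaibel and Weltge [2015] cover these pairs by two auxiliary families and check that each projects injectively to a valid smaller instance. We instead enlarge $a$ to a suitable maximal set $t$ avoiding $b$, and read both $a$ and $b$ off $t$ (Lemma B.2). There are only $2^m$ sets $t$.

**Number of components.** Our mixture has quadratically many components, while that of Loconte et al. [2023] has linearly many. Their theorem asks only for a compact representation. If expanders are granted, the same two lemmas also give the lower bound for their sparser family (Appendix B.2).

## 4 CONCLUSIONS

The exponential advantage of squared NMMs follows from a path through the circuit, a pigeonhole step and an injection. The proof needs no expanders, matrix ranks or recursion on the disjointness instance. A natural next question is whether an equally short argument handles decomposable PCs that are not structured, where different rectangles may use different partitions.

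## A CIRCUITS

**Definition A.1** (Circuit)**.** A *circuit* over $\mathbf X$ is a directed acyclic graph with one output unit. An *input unit* computes a function of one variable, which forms its scope. A *sum unit* computes a weighted sum of its inputs, and a *product unit* computes their product. Both may have any positive number of inputs, and their scope is the union of the scopes of those inputs. The output has scope $\mathbf X$. The *support* of the circuit is the set of assignments on which the output is non-zero.

Input units must be restricted in some way, or one unit could compute any function. Our proof also allows multivariate input units, provided that none contains more than two thirds of the variables $\mathbf U$ in Lemma B.1.

**Definition A.2** (Smoothness and decomposability)**.** A circuit is *smooth* if the inputs of each sum unit have equal scopes. It is *decomposable* if the inputs of each product unit have pairwise disjoint scopes.

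**Definition A.3** (Rectangle)**.** A *rectangle* over a partition $(\mathbf Y,\mathbf Z)$ of $\mathbf X$ is a set $A\times B$, where $A$ is a set of assignments to $\mathbf Y$ and $B$ is a set of assignments to $\mathbf Z$.

## B PROOFS

### B.1 EXPONENTIAL SEPARATION

*Proof of Theorem 2.1.* We first define the separating function.

**Definition B.1.** Let $\mathbf X$ consist of Boolean variables $U_i$ and $S_i$ for $0\le i<n$, with indices read modulo $n$. Define

$$F_n(\mathbf X):=\Big(1-\sum_{0\le i<j<n}S_{i+j}\,U_i\,U_j\Big)^2. \tag{2}$$

**The function as a squared NMM.** Each of the $1+\binom n2$ monomials in Eq. (2) is a product of $2n$ univariate factors, each equal to its variable or to the constant $1$. So $F_n$ has the form of Eq. (1), with weights $\pm1$. Expanding the square gives one sum unit over $\mathcal O(n^4)$ product units, all of which split $\mathbf X$ into singletons. This is a structured-decomposable circuit of polynomial size, which proves part 1.

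**From monotonic circuits to rectangles.** For part 2, we start by covering the support of a circuit.

**Lemma B.1.** Let $c$ be a structured-decomposable monotonic circuit over $\mathbf X$, and let $\mathbf U\subseteq\mathbf X$ have $n\ge2$ variables. There is a partition $(\mathbf Y,\mathbf Z)$ of $\mathbf X$, with at least $n/3$ variables of $\mathbf U$ on each side, over which the support of $c$ is a union of at most $|c|$ rectangles.

*Proof.* Call a unit *heavy* if its scope contains more than $2n/3$ variables of $\mathbf U$. A *descent* is a maximal path of heavy units going down from the output. Input units are not heavy and sum units preserve the scope, so every descent ends at a product unit.

A product unit has at most one heavy input. By Definition 2.1, the scope of the product determines whether that input exists and what its scope is. Hence all descents end at product units with the same scope, split into the same blocks, each having at most $2n/3$ variables of $\mathbf U$.

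Let $\mathbf Y$ be a union of blocks with between $n/3$ and $2n/3$ variables of $\mathbf U$: take a single block if one has at least $n/3$, and otherwise add blocks until reaching $n/3$. Put $\mathbf Z=\mathbf X\setminus\mathbf Y$. For each of the at most $|c|$ units $p$ that end a descent, let $f_p(\mathbf Y)$ be the product of its inputs with scope inside $\mathbf Y$, and set

$$A_p=\{\mathbf y: f_p(\mathbf y)>0\},\qquad B_p=\{\mathbf z: c(\mathbf y',\mathbf z)>0\text{ for all }\mathbf y'\in A_p\}.$$

By definition, $A_p\times B_p$ lies in the support.

Conversely, let $c(\mathbf y,\mathbf z)>0$. A positive sum has a positive input with positive weight, and a positive product has only positive inputs. So some descent uses only positive weights and units that are positive at $(\mathbf y,\mathbf z)$. Its last unit $p$ satisfies $\mathbf y\in A_p$. Now replace $\mathbf y$ by any $\mathbf y'\in A_p$. The factor $f_p$ stays positive, and by decomposability every other factor entering a product on the path from outside it depends only on $\mathbf z$. The whole path therefore stays positive, so $\mathbf z\in B_p$. □

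**Encoding disjoint pairs.** Next, we give a direct proof of the bound of Kaibel and Weltge [2015].

**Lemma B.2.** Let $\mathcal A,\mathcal B$ be families of subsets of a finite set $M$, with $|a\cap b|\ne1$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Then at most $2^{|M|}$ pairs $(a,b)\in\mathcal A\times\mathcal B$ are disjoint.

*Proof.* List $\mathcal A$ in order of non-increasing size, and let $\mathsf{first}(t)$ be the first listed set contained in $t$, if there is one. Given a disjoint pair $(a,b)$, choose an inclusion-maximal $t\subseteq M\setminus b$ with $\mathsf{first}(t)=a$. Such a set exists because $\mathsf{first}(a)=a$.

We claim that $b$ is the union of the members of $\mathcal B$ disjoint from $t$. Certainly $b$ is one of them. Suppose another one, $b'$, contains some $i\notin b$. Then $i\notin t$, so by maximality $a'=\mathsf{first}(t\cup\{i\})$ comes before $a$ in the list. Thus $a'$ lies in $t\cup\{i\}$ but not in $t$. This gives $a'\cap b'=\{i\}$, a contradiction.

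Hence the set $t\subseteq M$ determines both $a$ and $b$. □

**The lower bound.** Let $c$ be a structured-decomposable monotonic PC computing $F_n$. Apply Lemma B.1 with $\mathbf U=\{U_0,\dots,U_{n-1}\}$, and put $I=\{i:U_i\in\mathbf Y\}$ and $J=\{j:U_j\in\mathbf Z\}$. There are at least $\frac n3\cdot\frac{2n}3$ pairs in $I\times J$, and only $n$ possible sums modulo $n$. So for some $s$ the set

$$M=\{i\in I: s-i\in J\}$$

has size $m\ge2n/9$.

For $a,b\subseteq M$, let $\mathbf x_{a,b}$ be the assignment whose ones are exactly $S_s$, the $U_i$ with $i\in a$, and the $U_{s-i}$ with $i\in b$. The non-zero terms of the sum in Eq. (2) are then the terms $S_sU_iU_{s-i}$ with $i\in a\cap b$, so

$$c(\mathbf x_{a,b})=(1-|a\cap b|)^2. \tag{3}$$

The $\mathbf Y$-part of $\mathbf x_{a,b}$ depends only on $a$, and its $\mathbf Z$-part only on $b$. Hence, for each rectangle $R$ of the cover, the set $\{(a,b):\mathbf x_{a,b}\in R\}$ has the form $\mathcal A\times\mathcal B$. By Eq. (3), none of these sets contains a pair with $|a\cap b|=1$, and together they contain all $3^m$ disjoint pairs. Lemma B.2 gives $3^m\le|c|\cdot2^m$, and therefore

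$$|c|\ge(3/2)^m\ge(3/2)^{2n/9}=(3/2)^{|\mathbf X|/9}.$$

This proves Theorem 2.1. □

### B.2 THE ORIGINAL FUNCTION FAMILY

The following result is not needed for Theorem 2.1. It shows that the two lemmas also handle the functions $\mathsf{UDISJ}_G=(1-\sum_{uv\in E}X_uX_v)^2$ that Loconte et al. [2023] associate with graphs $G=(V,E)$.

**Proposition B.1.** Let $G$ have $n\ge2$ vertices and maximum degree at most $d$, and let $\varepsilon>0$. Suppose at least $\varepsilon|V'|$ edges leave every set $V'$ of at most $n/2$ vertices. Then every structured-decomposable monotonic PC $c$ computing $\mathsf{UDISJ}_G$ has size at least $(3/2)^{\varepsilon n/(6d^2)}$.

*Proof.* Apply Lemma B.1 with $\mathbf U=\mathbf X$. At least $\varepsilon n/3$ edges cross the resulting partition. Repeatedly choose a remaining crossing edge $uv$ and discard the at most $2d^2$ edges that touch a neighbor of $u$ or of $v$. This yields $m\ge\varepsilon n/(6d^2)$ disjoint edges $u_iv_i$ with $X_{u_i}\in\mathbf Y$ and $X_{v_i}\in\mathbf Z$, and no other edge of $G$ joins two of their endpoints.

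For $a,b\subseteq\{1,\dots,m\}$, let the ones of $\mathbf x_{a,b}$ be the $X_{u_i}$ with $i\in a$ and the $X_{v_i}$ with $i\in b$. Then Eq. (3) holds, and the count following it gives $|c|\ge(3/2)^m$. □

For suitable constants $d$ and $\varepsilon$ there are arbitrarily large graphs satisfying these hypotheses [Hoory et al., 2006]. Their functions $\mathsf{UDISJ}_G$ are squared NMMs with at most $1+dn/2$ components.

## C RELATED WORKS

**Separations for squared circuits.** The theorem, and the plan of proving it by embedding unique disjointness across a balanced partition, are due to Loconte et al. [2023]. Loconte et al. [2025] build further separations on the same graph functions. Cavalar et al. [2025] prove a lower bound for the corresponding polynomials on expanders against general monotone arithmetic circuits. Gonçalves and Zuidberg Dos Martires [2026] use it to extend the separation to all decomposable monotonic PCs. We do not reprove that extension.

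**Unique disjointness.** The function in Eq. (3) goes back to de Wolf [2003] and Fiorini et al. [2015]. The statement of Lemma B.2 and the count of $3^m$ against $2^m$ are due to Kaibel and Weltge [2015]; see also Roughgarden [2016, Lemma 5.10]. So is the basic obstruction, that adding one element to both sides creates an intersection of size one. Their induction implicitly assigns $m$ bits to each pair. Our contribution to this lemma is the direct encoding by a maximal set and its explicit decoding, which we have not seen elsewhere. The argument resembles the greedy proof that a hypergraph with no two edges meeting in exactly one vertex is 2-colorable [Lovász, 1979]. Sergeev [2026] shows that the base $3/2$ is optimal for rectangle covers of unique disjointness.

**Rectangles and cyclic shifts.** Lemma B.1 is a version of the known connection between decomposable circuits and rectangle covers [Pipatsrisawat and Darwiche, 2010, Martens and Medabalimi, 2014, Bova et al., 2016], proved here for completeness. Using extra variables to select a cyclic shift is a classical way to defeat every variable order or partition [Fortune et al., 1978, Kushilevitz and Nisan, 1997]. Gonçalves and Zuidberg Dos Martires [2026] apply it to equality, with one selector per shift, to separate structured from unstructured circuits. Eq. (2) places such selectors inside the square, where they keep the mixture shallow and the number of variables linear.
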